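\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\avg}{avg}

\title{Higher-Order Low-Rank Regression and Small-Set Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares regression with outputs of order $p$ under a multilinear rank constraint can be approximated within a factor $p+1$ by truncating each mode separately. We show that, for every $p\ge2$, improving this factor by a constant in polynomial time is \emph{equivalent} to solving the small-set expansion problem on graphs. The main step is a deterministic reduction from the search for $p+1$ subspaces to the search for one set of vertices. It has an unconditional consequence: for every $\alpha\in(0,1]$, the factor $(1-c\alpha)(p+1)$ is achieved in time $2^{O(R^\alpha)}$ times a polynomial, where $R$ is the sum of the ranks and $c>0$ is an absolute constant. The ranks are not increased and nothing is assumed about the data. Both results hold for Tucker approximation. The algorithm extends to kernels and to every tree tensor network that is not a path.
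\end{abstract}

\section{Introduction}

A multilinear rank constraint is a standard way to exploit the structure of tensor-valued outputs in regression. The HOLRR algorithm of \citet{RK} handles it with one eigendecomposition per mode. For outputs of order $p$, its objective value is at most $p+1$ times the optimum. This is also the guarantee of the truncated higher-order SVD (HOSVD) for a tensor of order $p+1$~\citep{DDV}. The factor arises because the optimum may discard the same part of the data in every mode, whereas independent truncations may discard $p+1$ different parts. It is natural to ask what it would take to coordinate the modes.

We answer this question by identifying it with a central problem of combinatorial optimization. In small-set expansion, a graph is known to contain $k$ vertices that almost no edges leave, and one must find $k$ vertices that retain a constant fraction of their edges. We prove three results for all $p\ge 2$.
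\begin{itemize}
\item One call to a small-set expansion solver, on a graph of size polynomial in the sum of the ranks $R$, improves the factor $p+1$ by a constant fraction (Theorem~\ref{thm:reduction}).
\item For every $\alpha\in(0,1]$, the factor $(1-c\alpha)(p+1)$ is achieved deterministically in time $2^{O(R^\alpha)}$ times a polynomial (Theorem~\ref{thm:subexp}).
\item A polynomial-time algorithm with factor $p+1-\varepsilon$ for some $\varepsilon>0$ exists if and only if small-set expansion, with $k$ part of the input, can be solved in polynomial time (Theorem~\ref{thm:equiv}). In particular, any improvement of the factor $3$ for matrix-valued outputs gives an improvement by a fixed fraction at all orders.
\end{itemize}

The difficulty is that the unknowns are arbitrary subspaces, with no basis in which to regard them as sets. We compute a short list of positive semidefinite matrices in each mode with the following property: whenever some subspaces discard nearly the same part of the tensor in all modes, so do some subsets of the lists. This needs at least three modes, and its error does not depend on the dimensions.

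\paragraph{Related work.}
Exact minimization is NP-hard already for rank one~\citep{HL}. \citet{FG} showed that HOSVD, its sequential variant and higher-order orthogonal iteration all attain the worst-case factor. Improving on the SVD bound, for the Tucker format or any other tree format, is an open problem in the collection of \citet{Simons}. Sketching methods for tensor decompositions reach a factor $1+\varepsilon$, but they increase the ranks or take time exponential in a polynomial of the ranks~\citep{SWZ,MWZ}.

Small-set expansion was introduced by \citet{RS}, who conjectured that it is hard. \citet{ABS} gave a subexponential algorithm. The version we prove in Section~\ref{sec:subexp} combines their method with local random walks as in~\citep{KL,OT}. Our reduction from graphs to tensors is the easier half of the equivalence, and its combinatorial idea appears in the work of \citet{GK} on covering few edges.

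The reduction from tensors to graphs borrows from quantum information. \citet{KKMTV} used agreement with a third party to replace noncommuting measurements by a classical strategy, with a loss polynomial in the number of measurements. Here all subspaces must be treated at once, and efficiently. To do so we iterate the least squares map of \citet{Per}. The analysis is the second moment calculation of \citet{KS} for broadcasting on trees, which is known to tolerate very noisy leaves~\citep{JM}. Quantum information on trees has been studied in~\citep{FC,YM}.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} presents the reduction and its analysis. Section~\ref{sec:cons} derives the subexponential algorithm and the equivalence. Section~\ref{sec:ext} treats kernels and tree formats.

\section{Preliminaries}\label{sec:prelim}

Modes are numbered $0,\dots,p$, and $p\ge2$ throughout. We write $\avg_i$ for the average over modes and $\avg_{i\ne j}$ for the average over ordered pairs of distinct modes. Unless stated otherwise, norms are Euclidean (Frobenius). The constants $c,C>0$ and those in $O(\cdot)$ are absolute. Tensors are given by their entries. As is usual for HOSVD and HOLRR, we count exact real operations and treat a symmetric eigendecomposition as a polynomial-time step. All complexity statements refer to this model.

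\subsection{Tensors and Measurements}

The matricization of $\T$ along mode $i$ is $\T_{(i)}$, and $\rank(\T)$ is the tuple of the ranks of these matrices. A matrix with subscript $i$ acts on mode $i$, so that $A_i\T$ means $\T\times_iA_i$. Matrices on different modes commute. We allow $\T$ to have one more \emph{passive} mode, on which nothing acts and no rank is constrained. This is used only in Section~\ref{sec:ext}.

A \emph{state} is a positive semidefinite matrix $\sigma$ of trace one on $\R^{n_0}\otimes\dots\otimes\R^{n_p}$, and we write $\ev{A}=\Tr(\sigma A)$. Its \emph{marginals} $\rho_i$ are defined by $\ev{A_i}=\Tr(\rho_iA_i)$. A tensor of norm one defines a state by $\ev{A}=\langle\T,A\T\rangle$, with $\rho_i=\T_{(i)}\T_{(i)}^\top$.

A \emph{measurement} on mode $i$ is a finite family of matrices $E_{i,z}\succeq0$ with sum $I$. A choice of one measurement per mode defines random \emph{outcomes} with law
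\[
\Pr[z_0,\dots,z_p]=\ev{E_{0,z_0}\cdots E_{p,z_p}}.
\]
The law of the outcomes on a set of modes does not depend on the measurements chosen on the other modes. The \emph{bit} of a matrix $0\preceq A_i\preceq I$ is the measurement with $A_i$ for outcome $1$ and $I-A_i$ for outcome $0$.

\subsection{Small-Set Expansion}

A weighted regular graph on $n$ vertices is a symmetric nonnegative matrix $P$ with row sums one. We write $P(U,U')=\mathbf 1_U^\top P\mathbf 1_{U'}$. For $\varphi,\eta\in(0,1)$ we consider the following search problem.
\begin{quote}
$\SSE(\varphi,\eta)$: given $P$ and $k$ such that some set $S$ of $k$ vertices has $P(S,S)\ge(1-\varphi)k$, find a set $U$ of $k$ vertices with $P(U,U)\ge\eta k$.
\end{quote}
The hypothesis of~\citep{RS} implies that $\SSE(\eta,\eta)$ is NP-hard for every small $\eta>0$, even with $k/n$ a constant depending on $\eta$. We put no restriction on $k$.

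If $|U|\ge k\ge2$, one can find in polynomial time a subset $U'\subseteq U$ with
\begin{equation}\label{eq:sub}
|U'|=k,\qquad P(U',U')\ge\frac{k^2}{2|U|^2}\,P(U,U).
\end{equation}
Indeed, a uniformly random $k$-subset satisfies the inequality in expectation, and the method of conditional expectations applies.

\section{From Low-Rank Regression to Graph Expansion}\label{sec:main}

\subsection{Problem Formulation}

Given inputs $\X\in\R^{N\times d_0}$, outputs $\Y\in\R^{N\times d_1\times\dots\times d_p}$, a parameter $\gamma\ge0$ and positive integers $R_i$ with sum $R$, the regression problem of~\citep{RK} is
\begin{equation}\label{eq:reg}
\min_{\W}\ \norm{\W\times_0\X-\Y}^2+\gamma\norm{\W}^2
\quad\text{s.t. }\rank(\W)\le(R_0,\dots,R_p).
\end{equation}
Its special case $\X=I$, $\gamma=0$ is Tucker approximation:
\begin{equation}\label{eq:tucker}
\OPT=\min_{\Z}\ \norm{\Z-\T}^2\quad\text{s.t. }\rank(\Z)\le(R_0,\dots,R_p).
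\end{equation}

\paragraph{Removing the inputs.}
The two problems admit the same approximation factors. Stack $\X$ on top of $\sqrt\gamma I$ and factor the result as $OF$, where $O$ has orthonormal columns and $F$ has full row rank. Pad $\Y$ with zeros to get $\tilde\Y$, and let $\T=\tilde\Y\times_0O^\top$. The objective of~\eqref{eq:reg} equals $\norm{\W\times_0F-\T}^2$ plus a nonnegative constant. Neither $\W\mapsto\W\times_0F$ nor its right inverse $\Z\mapsto\Z\times_0F^+$ increases any rank. We therefore work with~\eqref{eq:tucker}.

\paragraph{Discarded subspaces.}
We restrict mode $i$ to the column space of $\T_{(i)}$, call its dimension $d_i$, and replace $R_i$ by $\min(R_i,d_i)$. This does not change $\OPT$. After scaling, $\norm\T=1$ and each $\rho_i$ is positive definite. Let $k_i=d_i-R_i$, and let $\mathcal A$ be the set of tuples $A=(A_i)$ with $0\preceq A_i\preceq I$ and $\Tr A_i=k_i$. Define
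\[
\loss(A)=1-\ev{(I-A_0)\cdots(I-A_p)}.
\]
This is the probability that at least one of the bits of $A_0,\dots,A_p$ equals $1$.

\begin{proposition}\label{prop:loss}
The minimum of $\loss$ over $\mathcal A$ is $\OPT$ and is attained at orthogonal projections. From any $A\in\mathcal A$ one can compute in polynomial time a feasible $\Z$ with $\norm{\Z-\T}^2\le\loss(A)$. Moreover,
\begin{equation}\label{eq:pairs}
\max_i\ev{A_i}\le\loss(A)\le(p+1)\avg_i\ev{A_i}-p\avg_{i\ne j}\ev{A_iA_j}.
\end{equation}
\end{proposition}
\begin{proof}
For projections, $\loss(A)$ is the squared distance from $\T$ to the tensors whose mode-$i$ fibers lie in $\ker A_i$ for every $i$. So the minimum over projections is $\OPT$. The loss is affine in each $A_i$. Its minimum over $A_i$ is therefore attained at a projection of rank $k_i$, found by an eigendecomposition. One sweep over the modes turns any $A$ into projections without increasing the loss.

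The lower bound in~\eqref{eq:pairs} is clear. If $b$ of the $p+1$ bits equal $1$, then $\mathbf 1[b\ge1]\le b-b(b-1)/(p+1)$. Taking expectations gives the upper bound.
\end{proof}

Fix an orthonormal eigenbasis of $\rho_i$, ordered by increasing eigenvalue. Let $H_i$ project onto its first $k_i$ vectors, and put
\[
L_i=\ev{H_i},\qquad \ell=\avg_iL_i .
\]
The tuple $H$ is the truncated HOSVD. Since $H_i$ minimizes $\ev{A_i}$, Proposition~\ref{prop:loss} gives the classical bounds
\[
\ell\le\max_iL_i\le\OPT\le\loss(H)\le(p+1)\ell .
\]
To improve the factor $p+1$, we must beat $(p+1)\ell$ when $\OPT$ is close to $\ell$.

\subsection{Discretizing the Modes}

The next theorem computes one measurement per mode that predicts all other measurements on which the modes nearly agree.

\begin{theorem}\label{thm:meas}
Let $\sigma$ be a state on $\R^{n_0}\otimes\dots\otimes\R^{n_p}$ with positive definite marginals, and let $\xi\in(0,1)$. In time polynomial in $p$, $\prod_in_i$ and $\log(1/\xi)$, one can compute a measurement on each mode $i$, whose outcome $z_i$ takes at most $n_i^4$ values, with the following property. For all measurements with real outcomes $y_0,\dots,y_p$, there are real functions $f_0,\dots,f_p$ such that
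\[
\avg_{i\ne j}\E\,(f_i(z_i)-y_j)^2\le\tfrac52\avg_{i\ne j}\E\,(y_i-y_j)^2+\xi\avg_i\E\,y_i^2 .
\]
\end{theorem}
\begin{proof}
\emph{Regression onto one mode.} Give the symmetric matrices on mode $i$ the inner product $(A,A')_i=\Tr(\rho_iAA')$. For tuples of such matrices let $(A,A')=\avg_i(A_i,A'_i)_i$. In this proof $\norm A^2=(A,A)$.

Let $Y$ be a symmetric matrix acting on the modes other than $i$. Let $M(Y)$ be the symmetric matrix with $\Tr(A_iM(Y))=\ev{A_iY}$ for all symmetric $A_i$. Define $\Psi_i(Y)$ as the solution $Z$ of the linear system $\rho_iZ+Z\rho_i=2M(Y)$, that is,
\[
\Psi_i(Y)=2\int_0^\infty e^{-t\rho_i}M(Y)e^{-t\rho_i}\,dt .
\]
If $Y\succeq0$, then $M(Y)\succeq0$ and so $\Psi_i(Y)\succeq0$. Also $\Psi_i(I)=I$, and
\begin{equation}\label{eq:psi}
(A_i,\Psi_i(Y))_i=\ev{A_iY}.
\end{equation}
On tuples define $(\Psi Y)_i=\Psi_i\big(\frac1p\sum_{j\ne i}Y_j\big)$. Then $(A,\Psi Y)=\avg_{i\ne j}\ev{A_iY_j}$. Hence $\Psi$ is self-adjoint, and by Cauchy--Schwarz its eigenvalues lie in $[-1,1]$. Let $\mathcal S$ be the span of its eigenvectors with eigenvalue at least $4/5$. For $\lambda\in[4/5,1]$ we have $p\lambda^2\ge32/25$, and we put
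\[
s(\lambda)=\frac{(p-1)\lambda}{p\lambda^2-1}\ge1 .
\]

\emph{Pruning.} Consider a measurement $(E_z)$ on mode $i$, without zero elements. For a function $f$ of the outcome, let $E(f)=\sum_zf(z)E_z$ and $\norm f^2=\sum_z\ev{E_z}f(z)^2$. The operator $K=EE^*$ is given by
\[
K(A)=\sum_z\frac{(E_z,A)_i}{\ev{E_z}}E_z .
\]
The maps $E$ and $K$ have the same range. For $A$ in this range, the least value of $\norm f^2$ subject to $E(f)=A$ is $(A,K^+A)_i$. Both the range and this value thus depend only on $K$.

Replacing $E_z$ by $c_zE_z$ multiplies the corresponding term of $K$ by $c_z$. These terms lie in a space of dimension at most $n_i^4$. Carath\'eodory's elimination procedure therefore finds weights $c_z\ge0$, at most $n_i^4$ of them nonzero, that leave $K$ unchanged. The new family is a measurement, since $\sum_zc_zE_z=K(I)=I$.

\emph{The iteration.} On mode $i$, let $e_a$ be orthonormal eigenvectors of $\rho_i$ with eigenvalues $r_a$. Start from the measurement formed by the matrices $e_ae_a^\top/n_i$ and $(e_a\pm e_b)(e_a\pm e_b)^\top/(2n_i)$ for $a<b$. Given a symmetric $A$, let $f$ take the values $n_iA_{aa}$ and $\pm n_iA_{ab}$ on these outcomes. Then $E(f)=A$ and
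\[
\norm f^2=n_i\sum_ar_aA_{aa}^2+n_i\sum_{a<b}(r_a+r_b)A_{ab}^2=n_i(A,A)_i .
\]
In each round, replace the measurements on all modes simultaneously by
\[
E'_{i,(z_j)_{j\ne i}}=\Psi_i\Big(\prod_{j\ne i}E_{j,z_j}\Big),
\]
and then prune. These are measurements because $\Psi_i$ is positive and fixes $I$. They have at most $\prod_jn_j^4$ outcomes before pruning, so a round takes polynomial time.

For a tuple of functions write $\norm f^2=\avg_i\norm{f_i}^2$, and let $\bar n=\max_in_i$. We claim that after $t$ rounds every $A\in\mathcal S$ can be written as $A=E(f)$ with
\begin{equation}\label{eq:inv}
\norm f^2\le(A,s(\Psi)A)+(4/5)^t\,\bar n\norm A^2 .
\end{equation}
This holds for $t=0$. Suppose it holds for $t$. Given $A\in\mathcal S$, take $Y\in\mathcal S$ with $\Psi Y=A$, and write $Y=E(f)$ as in~\eqref{eq:inv}. Define
\[
f'_i\big((z_j)_{j\ne i}\big)=\frac1p\sum_{j\ne i}f_j(z_j).
\]
Then $E'(f')=\Psi Y=A$. By~\eqref{eq:psi} with $A_i=I$, the new outcome on mode $i$ has the joint law of the old outcomes on the other modes. Expanding the square and averaging over $i$ gives
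\[
\norm{f'}^2=\frac1p\norm f^2+\frac{p-1}p(Y,\Psi Y).
\]
We have $\big(s(\lambda)+(p-1)\lambda\big)/(p\lambda^2)=s(\lambda)$ and $1/(p\lambda^2)\le4/5$. Thus~\eqref{eq:inv} holds for $t+1$, and pruning preserves it. We stop when $(4/5)^t\bar n\le\xi$.

\emph{Prediction.} Let $(G_{j,y})$ be the measurement with outcome $y_j$. Put $Y_j=\sum_yy\,G_{j,y}$ and $\mu=\avg_j\E\,y_j^2$. Then $\norm Y^2\le\mu$, because
\[
\sum_yy^2G_{j,y}-Y_j^2=\sum_y(yI-Y_j)G_{j,y}(yI-Y_j)\succeq0 .
\]
The two quantities to be compared are
\begin{align*}
\avg_{i\ne j}\E\,(y_i-y_j)^2&=2\big(\mu-(Y,\Psi Y)\big),\\
\avg_{i\ne j}\E\,(f_i(z_i)-y_j)^2&=\norm f^2-2(E(f),\Psi Y)+\mu .
\end{align*}
Let $Y'$ be the projection of $Y$ onto $\mathcal S$, and choose $f$ by~\eqref{eq:inv} for $A=\Psi(s(\Psi)+\xi)^{-1}Y'$. The second quantity is then at most $\mu-(Y',\Psi^2(s(\Psi)+\xi)^{-1}Y')$. For $\lambda\ge4/5$,
\[
1-\frac{\lambda^2}{s(\lambda)+\xi}\le1-\frac{\lambda^2}{s(\lambda)}+\xi
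=(1-\lambda)\frac{p(1+\lambda+\lambda^2)-1}{p-1}+\xi\le5(1-\lambda)+\xi .
\]
For $\lambda<4/5$ we have $1\le5(1-\lambda)$. The second quantity is therefore at most
\[
\mu-\norm Y^2+5(Y,(I-\Psi)Y)+\xi\norm Y^2\le5\big(\mu-(Y,\Psi Y)\big)+\xi\mu .\qedhere
\]
\end{proof}

\subsection{The Algorithm}\label{sec:alg}

Suppose that a solver for $\SSE(\varphi,\eta)$ is available. We may assume $\ell>0$, since otherwise $H$ is optimal. With $c_0$ a sufficiently small absolute constant, set
\[
\kappa=\frac{\eta}{48},\qquad\beta=\frac{\kappa\eta}{24},\qquad\varepsilon=c_0\,\eta^2\min(\varphi,\eta).
\]

\paragraph{Directions near the truncation threshold.}
Let $\theta_i$ be the $k_i$th smallest eigenvalue of $\rho_i$, with $\theta_i=0$ if $k_i=0$. Note that $\theta_i\le L_i$. We define three more projections from the fixed eigenbasis:
\begin{itemize}
\item $B_i$, onto the eigenvectors of $H_i$ with eigenvalue at least $(1-\beta)\theta_i$;
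\item $\Pi_i$, onto the eigenvectors outside $H_i$ with eigenvalue at most $(1+\beta)\theta_i$;
\item $D_i=I-H_i-\Pi_i$.
\end{itemize}
We write $\Pi_i^\perp=H_i+D_i$, which is never zero. The algorithm will exchange part of $B_i$ for part of $\Pi_i$.

We merge all directions outside $\Pi_i$ into one. For a symmetric matrix $E$ on $\mathrm{range}(\Pi_i)\oplus\R$ with diagonal blocks $F$ and $e$, let $\Lambda_i(E)=F+e\,\Pi_i^\perp$. This map sends $I$ to $I$ and is a sum of maps of the form $E\mapsto J^\top EJ$. Applying the adjoint maps mode by mode therefore gives a state $\sigma$ with
\[
\Tr\big(\sigma\,(E_0\otimes\dots\otimes E_p)\big)=\ev{\Lambda_0(E_0)\cdots\Lambda_p(E_p)} .
\]
Here and below $\ev\cdot$ refers to $\T$. The marginals of $\sigma$ are positive definite and have dimension $n_i=\rank\Pi_i+1\le\min(d_i,R_i+1)$.

Apply Theorem~\ref{thm:meas} to $\sigma$ with $\xi=\varepsilon$, and let $F_{i,z}$ be the block of $E_{i,z}$ on $\mathrm{range}(\Pi_i)$. Then $\sum_zF_{i,z}=\Pi_i$. The number $\nu$ of pairs $(i,z)$ is at most $\sum_i(R_i+1)^4\le16R^4$.

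\paragraph{The graph.}
Let $k=\lceil\nu/\varepsilon\rceil$ and $u=(p+1)\ell/k$. For each pair $(i,z)$, create $\lfloor\ev{F_{i,z}}/u\rfloor$ vertices of mode $i$. Each such vertex $v$ carries the matrix $F_v=uF_{i,z}/\ev{F_{i,z}}$. Define
\[
P^0(v,v')=\frac{\ev{F_vF_{v'}}}{pu}\quad\text{if $v$ and $v'$ have different modes,}
\]
and $P^0(v,v')=0$ otherwise. This matrix is symmetric and nonnegative, with row sums at most one. Since $\ev{\Pi_i}\le2R_iL_i$, there are at most $2Rk$ vertices. For a set $U$ of them, let $A^U_i$ be the sum of the $F_v$ over its vertices of mode $i$. Then $0\preceq A_i^U\preceq\Pi_i$ and
\begin{equation}\label{eq:dict}
\avg_i\ev{A_i^U}=\frac\ell k|U|,\qquad\avg_{i\ne j}\ev{A^U_iA^U_j}=\frac\ell kP^0(U,U).
\end{equation}
Finally, add $\lceil2k/\eta\rceil$ dummy vertices with zero rows and columns in $P^0$. Let $a=\mathbf 1-P^0\mathbf 1$ and $P=P^0+aa^\top/\norm a_1$. This is a weighted regular graph. Since $\norm a_1\ge2k/\eta$, every set $U$ of $k$ vertices satisfies
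\begin{equation}\label{eq:pad}
P^0(U,U)\le P(U,U)\le P^0(U,U)+\eta k/2 .
\end{equation}

Algorithm~\ref{alg} compares three candidates. The minimization in its second line is linear and separates over the modes, so it takes $p+1$ eigendecompositions. If the solver does not return a $k$-set within its time bound, any $k$-set is used.

\begin{algorithm}[h]
\caption{Truncation coordinated by a graph}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\T$, ranks $(R_0,\dots,R_p)$, a solver for $\SSE(\varphi,\eta)$.
\STATE Compute $H$, $\ell$, the projections $B_i,\Pi_i$ and the instance $(P,k)$.
\STATE Let $G\in\mathcal A$ minimize $(p+1)\avg_i\ev{G_i}-p\avg_{i\ne j}\ev{H_iG_j}$.
\STATE Run the solver on $(P,k)$. Let $U$ be its output without the dummy vertices.
\FOR{$i=0$ {\bfseries to} $p$}
\IF{$\ev{B_i}\ge\ell/2$ and $\ev{A_i^U}\le24\ell/\eta$}
\STATE $\hat A_i\leftarrow H_i+\kappa A_i^U-\kappa\,(\Tr A_i^U/\Tr B_i)\,B_i$
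\ELSE
\STATE $\hat A_i\leftarrow H_i$
\ENDIF
\ENDFOR
\STATE Among $H$, $(H+G)/2$ and $\hat A$, take the tuple of least loss.
\STATE {\bfseries return} the tensor obtained from it by Proposition~\ref{prop:loss}.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

We first show that a set retaining many edges gives a good tensor.

\begin{proposition}\label{prop:sound}
The tuple $\hat A$ always belongs to $\mathcal A$. Suppose that the solver succeeds and that at most a fraction $\eta/24$ of the modes have $\ev{B_i}<\ell/2$. Then $\loss(\hat A)\le(1-\kappa^2\eta/12)(p+1)\ell$.
\end{proposition}
\begin{proof}
Let $A_i=A_i^U$ if mode $i$ passes the test in line~5, and $A_i=0$ otherwise. The eigenvalues of $\rho_i$ lie in $[\theta_i,(1+\beta)\theta_i]$ on $\Pi_i$ and in $[(1-\beta)\theta_i,\theta_i]$ on $B_i$. A mode that passes has $\theta_i>0$ and
\[
\kappa\Tr A_i\le\kappa\ev{A_i}/\theta_i\le\ell/(2\theta_i)\le\Tr B_i .
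\]
As $B_i\preceq H_i$ and $A_i\preceq I-H_i$, every mode satisfies $\kappa A_i\preceq\hat A_i\preceq I$ and $\Tr\hat A_i=k_i$. The same eigenvalue bounds give
\[
\ev{\hat A_i}\le L_i+2\beta\kappa\theta_i\Tr A_i\le L_i+2\beta\kappa\ev{A_i}.
\]

By~\eqref{eq:dict} and~\eqref{eq:pad}, $\avg_i\ev{A^U_i}\le\ell$ and $\avg_{i\ne j}\ev{A^U_iA^U_j}\ge\eta\ell/2$. By the hypothesis and Markov's inequality, at most a fraction $\eta/12$ of the modes fail the test. Since $\ev{A_i^UA_j^U}\le\ev{A_j^U}$, the pairs containing such a mode contribute at most $2\cdot\frac\eta{12}\cdot\frac{p+1}p\ell\le\eta\ell/4$ to the second average. Hence $\avg_{i\ne j}\ev{\hat A_i\hat A_j}\ge\kappa^2\eta\ell/4$. Using~\eqref{eq:pairs} and $p\ge\frac23(p+1)$,
\[
\loss(\hat A)\le\big(1+2\beta\kappa-\kappa^2\eta/6\big)(p+1)\ell=(1-\kappa^2\eta/12)(p+1)\ell .\qedhere
\]
\end{proof}

Next we show that the solver's promise holds when the optimum is close to $\ell$ and has little overlap with $H$.

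\begin{proposition}\label{prop:complete}
Let $Q\in\mathcal A$ be an optimal tuple of projections. Suppose that $\OPT\le(1+\varepsilon)\ell$ and $\avg_{i\ne j}\ev{H_iQ_j}\le6\varepsilon\ell$. Then:
\begin{enumerate}
\item[(a)] the fraction of modes with $\ev{B_i}<\ell/2$ is $O(\varepsilon/\beta)$;
\item[(b)] some set $S$ of $k$ vertices has $P(S,S)\ge(1-O(\varepsilon/\beta))k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\Delta=\varepsilon\ell/\beta$. We call a nonnegative quantity, indexed by a mode or by a pair of distinct modes, \emph{small} if its average is $O(\Delta)$.

\emph{The optimum lies near the threshold.} Since $L_i\le\ev{Q_i}\le\OPT$, the excess $t_i=\ev{Q_i}-L_i$ is small. So is
\[
\norm{Q_i\T-Q_j\T}^2=2\ev{Q_i+Q_j-Q_iQ_j}-\ev{Q_i}-\ev{Q_j}\le2\OPT-L_i-L_j .
\]
Because $Q_i$ and $H_i$ have equal traces,
\[
t_i=\Tr\big((\rho_i-\theta_iI)(I-H_i)Q_i\big)+\Tr\big((\theta_iI-\rho_i)H_i(I-Q_i)\big).
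\]
In the eigenbasis of $\rho_i$, both traces are sums of nonnegative terms. We have $\rho_i-\theta_iI\succeq\beta\rho_i/2$ on $D_i$, and $\theta_iI-\rho_i\succeq\beta\rho_i$ on $H_i-B_i$. Therefore
\begin{equation}\label{eq:regret}
\Tr(\rho_iD_iQ_i)\le2t_i/\beta,\qquad\Tr\big(\rho_i(H_i-B_i)(I-Q_i)\big)\le t_i/\beta .
\end{equation}
Let $r_a$ be the eigenvalues of $\rho_i$, and let $J_i$ project onto the eigenvectors indexed by a set $J$. Then
\[
\norm{Q_iJ_i\T}^2=\Tr(\rho_iJ_iQ_i)=\sum_{a\in J}\sum_b(Q_i)_{ab}^2\,r_a,\qquad
\norm{J_iQ_i\T}^2=\sum_{a\in J}\sum_b(Q_i)_{ab}^2\,r_b .
\]
The terms with $b\in J$ have the same total in both sums. Since $H_i$ holds the smallest eigenvalues and $D_i$ the largest, we obtain
\begin{gather*}
\norm{Q_iH_i\T}\le\norm{H_iQ_i\T}\le\ev{H_iQ_j}^{1/2}+\norm{Q_i\T-Q_j\T},\\
\norm{D_iQ_i\T}^2\le\norm{Q_iD_i\T}^2\le2t_i/\beta .
\end{gather*}
The squares of these four norms are thus small, and so are $\norm{\Pi_i^\perp Q_i\T}^2$ and $\norm{Q_i\Pi_i^\perp\T}^2$.

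By~\eqref{eq:regret}, $L_i-\ev{B_i}\le\norm{Q_iH_i\T}^2+t_i/\beta$ is small. Hence the nonnegative quantity $(1+\varepsilon)\ell-\ev{B_i}$ is small, and Markov's inequality gives~(a).

\emph{Restriction to $\Pi_i$.} Let $Q'_i=\Pi_iQ_i\Pi_i$ and let $y_i$ be its bit. We have
\begin{align*}
(Q_i-Q'_i)\T&=\Pi_i^\perp Q_i\T+\Pi_iQ_i\Pi_i^\perp\T,\\
\ev{Q'_i-{Q'_i}^2}&=\norm{\Pi_i^\perp Q_i\Pi_i\T}^2\le\big(\norm{\Pi_i^\perp Q_i\T}+\norm{Q_i\Pi_i^\perp\T}\big)^2,\\
\ev{Q'_i}&=\ev{Q_i}-\norm{Q_i\Pi_i^\perp\T}^2 .
\end{align*}
It follows that $\avg_i\E\,y_i=\ell\pm O(\Delta)$, and that
\[
\Pr[y_i\ne y_j]=\norm{Q'_i\T-Q'_j\T}^2+\ev{Q'_i-{Q'_i}^2}+\ev{Q'_j-{Q'_j}^2}
\]
is small.

\emph{From subspaces to sets.} Since $Q'_i=\Lambda_i(Q'_i\oplus0)$, the $y_i$ are also outcomes of measurements on $\sigma$. Take the functions $f_i$ of Theorem~\ref{thm:meas} and let $Z_i=\{z:f_i(z)\ge1/2\}$. Then
\[
\Pr[\mathbf 1_{Z_i}(z_i)\ne y_j]\le4\,\E\,(f_i(z_i)-y_j)^2
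\]
is small. Let $A_i=\sum_{z\in Z_i}F_{i,z}$ and let $x_i$ be its bit. On $\T$, the variable $\mathbf 1_{Z_i}(z_i)$ is the bit of $A_i+e_i\Pi_i^\perp$ for some $e_i\in[0,1]$. Replacing it by $x_i$ raises the probability of disagreeing with $y_j$ by at most
\[
\ev{\Pi_i^\perp Q'_j}\le\ev{(I-Q'_i)Q'_j}\le\Pr[y_i\ne y_j].
\]
So $\Pr[x_i\ne y_j]$ is small. For any third mode $l$, the variables $x_i,x_j,y_l$ have a joint law, whence $\Pr[x_i\ne x_j]\le\Pr[x_i\ne y_l]+\Pr[x_j\ne y_l]$. Averaging over triples shows that $\Pr[x_i\ne x_j]$ is small. Therefore
\[
\avg_i\ev{A_i}=\ell\pm O(\Delta),\qquad\avg_{i\ne j}\ev{A_iA_j}\ge\ell-O(\Delta).
\]

Let $S$ consist of the vertices created from the pairs $(i,z)$ with $z\in Z_i$. Rounding down loses weight less than $u$ for each pair. Thus $A_i^S\preceq A_i$ and $\avg_i\ev{A_i-A_i^S}\le\nu u/(p+1)\le\varepsilon\ell$. Replacing $A$ by $A^S$ changes each of the two averages above by at most $2\varepsilon\ell$. By~\eqref{eq:dict},
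\[
|S|=(1\pm O(\varepsilon/\beta))k,\qquad P(S,S)\ge(1-O(\varepsilon/\beta))k .
\]
Add or remove vertices until $|S|=k$. Each removal lowers $P(S,S)$ by at most $2$, which proves~(b).
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $p\ge2$ and $\varepsilon=c_0\eta^2\min(\varphi,\eta)$. Algorithm~\ref{alg} approximates~\eqref{eq:tucker}, and hence~\eqref{eq:reg}, within a factor $(p+1)/(1+\varepsilon)$. It makes one call to $\SSE(\varphi,\eta)$, with $k=O(R^4/\varepsilon)$ and $O((R+1/\eta)k)$ vertices. Its other steps are deterministic and take time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
The size and time bounds follow from the construction. If $\OPT>(1+\varepsilon)\ell$, the candidate $H$ achieves the stated factor. Otherwise, since $\ell\le\OPT$, it suffices to find a candidate with loss at most $(1-\varepsilon)(p+1)\ell$. Let $Q$ be an optimal tuple of projections.

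Suppose first that $\avg_{i\ne j}\ev{H_iQ_j}>6\varepsilon\ell$. Apply~\eqref{eq:pairs} to $(H+G)/2$, keep only the cross terms in the last average, and compare $G$ with $Q$. This gives
\begin{align*}
\loss\big((H+G)/2\big)&\le\tfrac12(p+1)\ell+\tfrac12\big((p+1)\avg_i\ev{Q_i}-p\avg_{i\ne j}\ev{H_iQ_j}\big)\\
&\le(1+\varepsilon/2)(p+1)\ell-3p\varepsilon\ell\le(1-\varepsilon)(p+1)\ell .
\end{align*}

In the remaining case Proposition~\ref{prop:complete} applies. We have $\varepsilon/\beta=1152\,c_0\min(\varphi,\eta)$. For small enough $c_0$, the promise of $\SSE(\varphi,\eta)$ holds, the fraction in~(a) is at most $\eta/24$, and $\varepsilon\le\kappa^2\eta/12$. Proposition~\ref{prop:sound} then shows that $\hat A$ is the required candidate.
\end{proof}

\section{Consequences of the Reduction}\label{sec:cons}

\subsection{A Subexponential Algorithm}\label{sec:subexp}

We need a form of the algorithm of~\citep{ABS} that returns exactly $k$ vertices and has an exponent linear in $\varphi$, whatever the ratio $k/n$. We give a full proof.

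\begin{lemma}\label{lem:abs}
Let $k\ge2$ and $0<\varphi\le10^{-5}$. Suppose a nonempty set $S$ has $|S|\le k$ and $P(S,S)\ge(1-\varphi)|S|$. In time $2^{O(k^{C\varphi})}\mathrm{poly}(n)$ one can find a nonempty set $U$ with $|U|\le4k$ and $P(U,U)\ge|U|/2$.
\end{lemma}
\begin{proof}
Let $M=(I+P)/2$, so that $0\preceq M\preceq I$, and let $\mathcal E(g)=g^\top(I-M)g$. Applying a $1$-Lipschitz function to the entries of $g$ does not increase $\mathcal E(g)$. Call a nonzero vector $g\ge0$ \emph{good} if $\norm g_1^2\le k\norm g^2$ and $\mathcal E(g)\le\norm g^2/32$.

It suffices to find a good vector. Given one, let $\tau=\norm g^2/(4\norm g_1)$ and $g'=(g-\tau)_+$. Then $g'$ has at most $4k$ nonzero entries, and $\norm{g'}^2\ge\norm g^2-2\tau\norm g_1=\norm g^2/2$. Hence $g'^\top(I-P)g'\le\norm{g'}^2/8$. Cheeger's inequality in its sweep form says that a nonnegative vector with Rayleigh quotient $r$ for $I-P$ has a nonempty level set $U$, inside its support, with $P(U,U^c)\le\sqrt{2r}\,|U|$. This gives the required set.

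Let $t=\lceil32\ln k\rceil$ and test all vectors $M^je_v$ with $j<t$. Suppose none is good. Then $\norm{M^je_v}^2$ is multiplied by at most $31/32$ at each step for as long as it is at least $1/k$. It never increases, so
\begin{equation}\label{eq:return}
M^{2t}(v,v)=\norm{M^te_v}^2\le1/k\quad\text{for all }v .
\end{equation}

Write $M_J$ for the principal submatrix on a set $J$. The top eigenvalue of $M_S$ is at least $\lambda=1-\varphi/2$. Considering the trace of $M_S^{4t}$, we find $v\in S$ for which $a_j=M_S^j(v,v)$ satisfies $a_{4t}\ge\lambda^{4t}/k$. The sequence $(a_j)$ is log-convex because $M_S\succeq0$, and $a_{2t}\le1/k$ by~\eqref{eq:return}. Hence
\[
a_{4t+1}/a_{4t}\ge(a_{4t}/a_{2t})^{1/(2t)}\ge\lambda^2\ge1-\varphi .
\]
So $g=M_S^{2t}e_v$, extended by zeros, has $\mathcal E(g)\le\varphi\norm g^2$ and $\norm g\ge\lambda^{2t}/\sqrt k$.

Now let $\tau=\lambda^{2t}/(2k)$. Then $\norm{(g-\tau)_+}\ge\norm g-\tau\sqrt k\ge\norm g/2$. The unit vector $h$ in the direction of $(g-\tau)_+$ has at most $k$ nonzero entries, and $\mathcal E(h)\le4\varphi$. Since $g\le M^{2t}e_v$ entrywise, $h$ is supported on $J=\{w:M^{2t}(w,v)>\tau\}$. This set depends only on $v$ and has at most $1/\tau$ elements. By~\eqref{eq:return}, $\Tr M_J^{2t}\le2\lambda^{-2t}$. The span $V$ of the eigenvectors of $M_J$ with eigenvalue at least $1-10^4\varphi$ therefore has
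\[
\dim V\le2\big(\lambda(1-10^4\varphi)\big)^{-2t}=O(k^{C\varphi}).
\]
The distance from $h$ to $V$ is at most $\sqrt{4/10^4}=1/50$.

For every $v$, enumerate a grid in $V$ that covers its unit ball to precision $1/50$. It has $2^{O(\dim V)}$ points. For each point, keep the $k$ entries of largest magnitude and take absolute values. One grid point is within $2/50$ of $h$, so one resulting vector $y$ is within $4/50$ of $h$. It satisfies $\sqrt{\mathcal E(y)}/\norm y\le(2\sqrt\varphi+0.08)/0.92<1/\sqrt{32}$ and is good.
\end{proof}

\begin{proposition}\label{prop:abs}
For $\varphi\le10^{-5}/2$, the problem $\SSE(\varphi,1/18)$ can be solved deterministically in time $2^{O(k^{C\varphi})}\mathrm{poly}(n)$.
\end{proposition}
\begin{proof}
The case $k=1$ is trivial. Start from $U=\emptyset$. While $|U|<k/2$, form a graph $P'$ on the complement of $U$ by turning every edge into $U$ into a loop. The set $S\setminus U$ has more than $k/2$ vertices, and the weight leaving it in $P'$ is at most $\varphi k$. Lemma~\ref{lem:abs} with parameter $2\varphi$ thus gives a set $U'$, which we add to $U$. Since
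\[
P(U\cup U',U\cup U')\ge P(U,U)+P'(U',U'),
\]
the inequality $P(U,U)\ge|U|/2$ is maintained. At the end $k/2\le|U|\le9k/2$. If $|U|\le k$, add arbitrary vertices. Otherwise use~\eqref{eq:sub}. The result has internal weight at least $k/18$.
\end{proof}

\begin{theorem}\label{thm:subexp}
There is an absolute constant $c>0$ with the following property. For all $p\ge2$ and $\alpha\in(0,1]$, problems~\eqref{eq:reg} and~\eqref{eq:tucker} can be approximated deterministically within a factor $(1-c\alpha)(p+1)$, in time $2^{O(R^\alpha)}$ times a polynomial in the input size and $1/\alpha$.
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:abs} as the solver in Theorem~\ref{thm:reduction}, with $\eta=1/18$ and $\varphi$ a small constant multiple of $\alpha$. Then $\varepsilon$ is a constant multiple of $\alpha$, and $k=O(R^4/\alpha)$. If $4C\varphi\le\alpha$, we get $k^{C\varphi}=O(R^\alpha)$, because $\alpha^{-\alpha}$ is bounded.
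\end{proof}

In particular, the factor $p+1$ is improved by a constant fraction in polynomial time whenever $R$ is at most a fixed power of the logarithm of the input size.

\subsection{Equivalence with Small-Set Expansion}

\begin{theorem}\label{thm:equiv}
Fix $p_0\ge2$. The following statements about randomized polynomial-time algorithms are equivalent, for either of the problems~\eqref{eq:reg} and~\eqref{eq:tucker}.
\begin{enumerate}
\item[(i)] For some $\varepsilon>0$, the factor $p_0+1-\varepsilon$ can be achieved when $p=p_0$.
\item[(ii)] For some $\eta\in(0,1)$, the problem $\SSE(\eta,\eta)$ can be solved.
\item[(iii)] For some $\varepsilon>0$, one algorithm achieves the factor $(1-\varepsilon)(p+1)$ for all $p\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:reduction} shows that (ii) implies (iii), and (iii) clearly implies (i). Assume (i), and put $q=p_0+1$ and $\eta=\varepsilon/(8q^2)$. Let $(P,k)$ be an instance of $\SSE(\eta,\eta)$ on $n$ vertices. We may assume that $n$ is large and $2\le k<n$. Write $\delta=k/n$.

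\emph{The tensor.} Let $\pi$ be the law of $v=(v_0,\dots,v_{p_0})$, where the $v_i$ are independent random neighbors of a uniformly random vertex $w$. Let $m=n^{10}$, and index every mode by the $d=nm$ pairs $(v_i,a_i)$ with $1\le a_i\le m$. Give $\T$ the entries $\pm\sqrt{\pi(v)/m^q}$, with independent uniform signs. Then $\norm\T=1$. Set $R_i=(n-k)m$.

Let $S$ be the promised set. Discarding in each mode the coordinates with $v_i\in S$ shows that
\[
\OPT\le\Pr[w\in S]+\sum_i\Pr[w\notin S,\ v_i\in S]\le(1+q\eta)\delta .
\]

\emph{Only diagonals matter.} Fix $i\ne j$, and let $T_z$ be the $d^{q-2}$ matrix slices obtained by fixing the other indices. For symmetric $A_i$ and $A_j$,
\[
\ev{A_iA_j}=\mathrm{vec}(A_i)^\top\Gamma\,\mathrm{vec}(A_j),\qquad\Gamma=\sum_zT_z\otimes T_z .
\]
We use two standard estimates. A $d\times d$ matrix with independent centered entries bounded by $b$ has $\E\norm{\cdot}_{\rm op}^4\le Cb^4d^2$ \citep[Section~4.4]{Ver}. For fixed $d^2\times d^2$ matrices $Z_z$ and independent uniform signs, $\E\norm{\sum_z\pm Z_z}_{\rm op}\le C(\log d\,\sum_z\norm{Z_z}_{\rm op}^2)^{1/2}$ \citep{Tro}. The slices are independent, so symmetrization gives
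\[
d\;\E\norm{\Gamma-\E\Gamma}_{\rm op}\le C\sqrt{\log d}\;d^{q/2+1}m^{-q}=C\sqrt{\log d}\;n^{11-9q/2}=o(n^{-2}).
\]
A projection has Frobenius norm at most $\sqrt d$. Hence, with probability $1-o(1)$, all pairs $i\ne j$ and all projections $Q_i,Q_j$ satisfy
\begin{equation}\label{eq:diag}
\big|\ev{Q_iQ_j}-g_i^\top P^2g_j/n\big|\le n^{-2},
\quad\text{where }g_i(x)=\frac1m\sum_a(Q_i)_{(x,a),(x,a)} .
\end{equation}

\emph{Decoding.} Run the algorithm of (i). Choose projections $Q_i$ of rank $km$ that annihilate the mode-$i$ fibers of its output. Then
\[
\loss(Q)\le(q-\varepsilon)(1+q\eta)\delta\le(q-7\varepsilon/8)\delta .
\]
Each $g_i$ lies in the polytope $\{g\in[0,1]^n:\sum_xg(x)=k\}$. Taking the identity as the second projection in~\eqref{eq:diag} gives $\ev{Q_i}\ge\delta-n^{-2}$. Bonferroni's inequality states that $\loss(Q)\ge\sum_i\ev{Q_i}-\sum_{i<j}\ev{Q_iQ_j}$. Since $n^{-2}=o(\delta)$, some pair therefore has $g_i^\top P(Pg_j)\ge\varepsilon k/q^2$.

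The vector $Pg_j$ lies in the same polytope, whose vertices are the indicators of $k$-sets. Maximizing over each argument in turn gives $k$-sets $S_1,S_2$ with $P(S_1,S_2)\ge\varepsilon k/q^2$. Applying~\eqref{eq:sub} to their union gives a $k$-set with internal weight at least $\eta k$. This can be checked, so the success probability can be amplified by repetition.
\end{proof}

\section{Kernel and Tree Extensions}\label{sec:ext}

\paragraph{Kernels.}
Replace $\X$ in~\eqref{eq:reg} by a feature matrix $\Phi$ with Gram matrix $K=\Phi\Phi^\top$. Projecting mode $0$ of $\W$ onto the row space of $\Phi$ leaves the predictions on the sample unchanged, and it increases neither the norm nor the ranks. In a suitable orthonormal basis of this row space, $\Phi$ becomes $V\Sigma^{1/2}$, where $K=V\Sigma V^\top$ is the reduced eigendecomposition. Theorems~\ref{thm:reduction} and~\ref{thm:subexp} therefore hold for the kernel problem, using only $K$ and $\Y$.

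\paragraph{Tree tensor networks.}
A tree format attaches each mode of a tensor to a node of a tree. Every edge $e$ splits the modes into two groups, and the corresponding matricization must have rank at most $R_e$. For a tree with $m$ edges, successive SVDs approximate the least squared error within a factor $m$.

\begin{corollary}
Suppose the tree has $m$ edges and $q\ge3$ leaves, and let $R$ be the sum of the ranks on the leaf edges. For every $\alpha\in(0,1]$, the factor $m-c\alpha q$ is achieved in time $2^{O(R^\alpha)}$ times a polynomial in the input size and $1/\alpha$.
\end{corollary}
\begin{proof}
Let $\OPT$ now denote the optimum in the tree format. Merge the modes at each leaf into one mode, and merge all remaining modes into the passive mode. The constraints on the leaf edges form an instance of~\eqref{eq:tucker} with optimum at most $\OPT$. Theorem~\ref{thm:subexp} gives subspaces at the leaves such that projecting onto them costs at most $(1-c\alpha)q\,\OPT$. Express the projected tensor in orthonormal bases of these subspaces, and merge each leaf with its neighbor.

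Treat the other $m-q$ edges one at a time. Truncate a leaf edge of the current tree by an SVD, and merge that leaf in the same way. Each earlier projection acts on one side of this edge, so it has not increased the singular values across it. The step thus costs at most $\OPT$. The successive errors are orthogonal, and all rank constraints hold at the end. The total is at most $(m-c\alpha q)\OPT$.
\end{proof}

\section{Conclusion}

For outputs of order at least two, small-set expansion is exactly the obstacle to improving the factor $p+1$ by a constant. Any algorithm for that graph problem improves on HOLRR and HOSVD, and subexponential time in the ranks is enough to do so. In the other direction, a proof that the factor is optimal in polynomial time would also prove that small-set expansion is hard. Our constants are small and have not been optimized. Tensor trains are the one tree format left open, since a path has only two leaves and Theorem~\ref{thm:meas} needs three modes.

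\begin{thebibliography}{99}\small
\bibitem[Amsel et~al.(2026)]{Simons} N.~Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
\bibitem[Arora et~al.(2010)]{ABS} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{FOCS}, 2010.
\bibitem[De~Lathauwer et~al.(2000)]{DDV} L.~De~Lathauwer, B.~De~Moor and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.
\bibitem[Fahrbach and Ghadiri(2025)]{FG} M.~Fahrbach and M.~Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.
\bibitem[Fert\'e and Cao(2024)]{FC} B.~Fert\'e and X.~Cao. Solvable model of quantum-Darwinism-encoding transitions. \emph{Phys. Rev. Lett.}, 132, 2024.
\bibitem[Gandhi and Kortsarz(2015)]{GK} R.~Gandhi and G.~Kortsarz. On set expansion problems and the small set expansion conjecture. \emph{Discrete Appl. Math.}, 194, 2015.
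\bibitem[Hillar and Lim(2013)]{HL} C.~Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60, 2013.
\bibitem[Janson and Mossel(2004)]{JM} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.}, 32, 2004.
\bibitem[Kempe et~al.(2011)]{KKMTV} J.~Kempe, H.~Kobayashi, K.~Matsumoto, B.~Toner and T.~Vidick. Entangled games are hard to approximate. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Kesten and Stigum(1966)]{KS} H.~Kesten and B.~Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[Kwok and Lau(2012)]{KL} T.~C. Kwok and L.~C. Lau. Finding small sparse cuts by random walk. \emph{APPROX-RANDOM}, 2012.
\bibitem[Mahankali et~al.(2024)]{MWZ} A.~Mahankali, D.~Woodruff and Z.~Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. \emph{ITCS}, 2024.
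\bibitem[Oveis~Gharan and Trevisan(2012)]{OT} S.~Oveis~Gharan and L.~Trevisan. Approximating the expansion profile and almost optimal local graph clustering. \emph{FOCS}, 2012.
\bibitem[Personick(1971)]{Per} S.~Personick. Application of quantum estimation theory to analog communication over quantum channels. \emph{IEEE Trans. Inform. Theory}, 17, 1971.
\bibitem[Rabusseau and Kadri(2016)]{RK} G.~Rabusseau and H.~Kadri. Higher-order low-rank regression. arXiv:1602.06863, 2016.
\bibitem[Raghavendra and Steurer(2010)]{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. \emph{STOC}, 2010.
\bibitem[Song et~al.(2019)]{SWZ} Z.~Song, D.~Woodruff and P.~Zhong. Relative error tensor low rank approximation. \emph{SODA}, 2019.
\bibitem[Tropp(2012)]{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
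\bibitem[Yadavalli and Marvian(2023)]{YM} S.~A. Yadavalli and I.~Marvian. Noisy quantum trees: infinite protection without correction. Preprint, 2023.
\end{thebibliography}

\end{document}
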